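# Learning Rewards from No-Regret Agents in MDPs under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paying an agent and watching its response is a basic way to learn what it wants. For one-step decisions, constant payments reveal the utility of any no-regret learner in polynomially many rounds. We study this problem in episodic Markov decision processes with $S$ states. The mediator knows neither the transitions nor the reward, observes only trajectories, sends no signals, and pays at most $B$ per step. We give an algorithm, built on a transition-free steering reward, that recovers the reward to accuracy $\epsilon$ from any agent with small external regret. We also prove a matching lower bound. When $S$ and $B$ are generic powers of $1/\epsilon$, and the horizon and number of actions are subpolynomial, the optimal number of episodes against regret $C\sqrt T$ (with $C\ge\sqrt{BS}$) is
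$$C^2\,S^{2J}\,\epsilon^{-2+o(1)},\qquad J=\left\lceil \frac{\log(1/\epsilon)}{\log B}\right\rceil .$$
In this regime, polynomially many episodes suffice with polynomially large payments and do not suffice with subpolynomial ones. The obstruction disappears if the transitions are known or the agent has small adaptive regret.

## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers an agent's reward from its behavior (Ng and Russell, 2000). Most of its theory assumes that the agent has already solved its decision problem. In many applications the agent is still learning, by a method that the observer does not know.

Zhang et al. (2025) showed that payments can overcome this difficulty. A mediator with constant payments learns the utility of an arbitrary no-regret agent with $m$ actions in $\mathrm{poly}(m)/\epsilon^2$ rounds. With signals, it also learns normal-form games. Their open directions include going beyond normal form, where strategies are no longer observed, and finding the limits of learning by payments alone.

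We address both directions for an agent in a Markov decision process (MDP), where two difficulties interact. First, the mediator does not know the transitions and can explore only through the agent. Second, an agent can accumulate *negative* regret and later spend it to ignore incentives. Incentives to explore rare states are weak until the reward elsewhere has been learned and cancelled, but learning that reward lets the agent accumulate negative regret. This leads to our question:

> *How many episodes, and how large a payment, does it take to learn the reward of an arbitrary no-regret agent in an unknown MDP?*

**Main contributions.** We answer it with upper and lower bounds whose exponents match. Appx. A summarizes them.

- Firstly, in Sec. 4, we turn the steering reward of Widmer et al. (2025) into a measuring device. The payments that hold an agent at a stochastic target policy reveal its reward wherever that policy goes.
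- Secondly, in Sec. 5, we alternate this device with paid exploration. For regret at most $R$, the algorithm needs $O(H^2SA)^J R/\epsilon$ episodes plus a term independent of $R$, where $J\approx\log(1/\epsilon)/\log B$.
- Thirdly, in Sec. 6, we show that a factor of nearly $S^J$ is necessary. This gives a superpolynomial lower bound for bounded payments, with a single agent of constant regret.

### 1.1 Closely Related Work

**Steering and Learning by Payments.** Zhang et al. (2024) introduced the steering of no-regret learners. Widmer et al. (2025) observed that following a policy is a linear constraint on state-action densities that does not involve the transitions. They penalize its squared residual to steer agents in mean-field games. Their mediator observes reward samples and their agents have small adaptive regret. We use their operator for a different task and make neither assumption.

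Running gradient descent on payments and reading the utility from their average is due to Zhang et al. (2025), who also identified negative regret as the main obstacle. For $H=1$, our subroutine in Sec. 4 is essentially their algorithm. Yorulmaz and Başar (2026) learn continuation-value differences in extensive-form games from $O(\epsilon^{-2})$ trajectories, as a step towards steering to correlated equilibria. They work with a game tree, and the tree of an MDP is exponentially large in the horizon. In our setting the rate $\epsilon^{-2}$ with an exponential prefactor is easy to obtain (Sec. 4), so the prefactor is the central issue.

**Inverse Reinforcement Learning.** Active methods modify the reward or environment of an agent that responds optimally, possibly with regularization (Zhang and Parkes, 2008; Amin et al., 2017; Villin et al., 2026). Jacq et al. (2019) observe a learner with a specified update rule. Abdel Sadek et al. (2026) give guarantees and impossibility results for passive observation of learners. To our knowledge, neither a polynomial guarantee nor a superpolynomial lower bound was known for our setting.

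## 2 PRELIMINARIES

**Episodic MDPs.** An MDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state, and step-dependent transitions $P$. We write $x=(h,s,a)$ and $d=HSA$. The reward is a vector $r\in[0,1]^d$. A Markov policy $\pi$ has density $\mu^\pi\in\mathbb R^d$, where $\mu^\pi(x)$ is the probability of visiting $x$. Its value is $\langle r,\mu^\pi\rangle$, and $\langle\mathbf 1,\mu^\pi\rangle=H$.

**The Policy Residual.** Following Widmer et al. (2025), define
$$(W^\pi\mu)(h,s,a)=\pi_h(a|s)\sum_{a'}\mu(h,s,a').$$
Then $(I-W^\pi)\mu^\pi=0$ under every transition kernel. The transpose $(I-W^\pi)^\top$ subtracts from a vector its $\pi$-average at each $(h,s)$. Let $Q^\pi\in[0,H]^d$ be the action-value function of $\pi$ under $r$. The performance difference lemma (Kakade and Langford, 2002) states that, for all $\pi'$,
$$\langle r,\mu^{\pi'}-\mu^\pi\rangle=\langle (I-W^\pi)^\top Q^\pi,\mu^{\pi'}\rangle. \tag{1}$$

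## 3 THE REWARD LEARNING PROBLEM FORMULATION

### 3.1 Interaction Protocol

The mediator knows $S,A,H$, but not $P$ or $r$. In each episode $t=1,\dots,T$:

1. The mediator posts a payment vector $p^t\in[0,B]^d$.
2. The agent chooses a policy with density $\mu^t$, and earns $r+p^t$ along a fresh trajectory.
3. The mediator observes the trajectory's indicator vector $e^t\in\{0,1\}^d$, and no rewards.

The agent may read $p^t$ before choosing, but need not.

### 3.2 Behavioral Assumption

For an interval $\mathcal I$ of episodes, let $\mathrm{Reg}_{\mathcal I}(\pi)=\sum_{t\in \mathcal I}\langle r+p^t,\mu^\pi-\mu^t\rangle$.

**Assumption 1 (No External Regret).** For a known $R$, we have $\mathrm{Reg}_{[1,t]}(\pi)\le R$ for all $t\le T$ and all $\pi$.

Algorithms for adversarial MDPs satisfy this with high probability for $R=\tilde O(B\,\mathrm{poly}(S,A,H)\sqrt T)$ (Jin et al., 2020a). Their failure probability simply adds to ours.

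Regret on a later interval can greatly exceed $R$. To track it, define the agent's *credit*
$$\mathrm{Cr}_t=R-\min_\pi\mathrm{Reg}_{[1,t]}(\pi).$$
We have $\mathrm{Cr}_0=R$. Since regret is additive over intervals, for $\mathcal I=(t,t']$,
$$\max_\pi\mathrm{Reg}_{\mathcal I}(\pi)\le \mathrm{Cr}_t,\qquad \mathrm{Cr}_{t'}\le \mathrm{Cr}_t-\min_\pi\mathrm{Reg}_{\mathcal I}(\pi). \tag{2}$$

### 3.3 Performance Metric

Regret depends only on value differences between policies. We therefore measure error by the seminorm
$$\|v\|_P=\max_{\pi,\pi'}\langle v,\mu^\pi-\mu^{\pi'}\rangle .$$
Rewards at distance zero allow exactly the same behaviors and cannot be distinguished.

The mediator *$\epsilon$-learns* if it outputs $\hat r$ with $\|r-\hat r\|_P\le\epsilon$. In that case, for every future payment $p$, any policy optimal for $\hat r+p$ is $\epsilon$-optimal for $r+p$. Let $T^\star$ be the least $T$ for which some mediator $\epsilon$-learns with probability at least $2/3$, for every MDP and every agent satisfying Assump. 1.

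## 4 LEARNING BY STEERING TOWARDS A FIXED TARGET

Given a target $\pi$, we lower the payment for actions that the agent takes more often than $\pi$ prescribes.

> **Subroutine** $\mathrm{Steer}(\pi,L)$. Set $Q_1=0$ and $\eta=\sqrt{dH/(2L)}$. For $t=1,\dots,L$:
> 1. Post $p^t=H\mathbf 1-(I-W^\pi)^\top Q_t$.
> 2. Set $Q_{t+1}$ to $Q_t+\eta(I-W^\pi)e^t$, clipped coordinatewise to $[0,H]$.
>
> Return $\hat r=\frac1L\sum_t(I-W^\pi)^\top Q_t$.

The payments lie in $[0,2H]^d$, and $\hat r\in[-H,H]^d$. Without clipping and the constant shift, $p^t$ equals
$$-\eta(W^\pi-I)^\top(W^\pi-I)\sum_{t'<t}e^{t'}.$$
This is the steering reward of Widmer et al. (2025), evaluated at the visit counts. What it reveals depends on how well $\pi$ covers the MDP.

**Definition 4.1.** A policy $\pi$ is a *$(\Lambda,\tau)$-cover* if $\|(\mu^{\pi'}-\Lambda\mu^\pi)_+\|_1\le\tau$ for all $\pi'$.

**Lemma 4.2.** *Run $\mathrm{Steer}(\pi,L)$ on an interval $\mathcal I$, where $\pi$ is a $(\Lambda,\tau)$-cover. Suppose $\max_{\pi'}\mathrm{Reg}_{\mathcal I}(\pi')\le\sigma$. For $\iota\ge1$, put*
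$$\xi=5H^2\sqrt{SAL\iota},\qquad \nu=\frac{2\Lambda H(\sigma+\xi)}{L}+2H\tau .$$
*With probability at least $1-e^{-\iota}$,*
$$\|r-\hat r\|_P\le2\nu\qquad\text{and}\qquad\min_{\pi'}\mathrm{Reg}_{\mathcal I}(\pi')\ge-(\xi+\nu L).$$

The subroutine never estimates $\mu^\pi$. Constant-factor knowledge of visitation probabilities is enough to choose its target, which will keep exploration cheap.

**Warm-Up: A Known Model.** For a possibly substochastic kernel, define its *balanced policy* as follows. For each $x$, compute a density maximizing coordinate $x$. Average these $d$ densities to obtain $\bar\mu$, and set $\pi_h(a|s)\propto\bar\mu(h,s,a)$, with an arbitrary choice at states of zero mass. The flow equations are linear, so $\pi$ has density $\bar\mu$ under that kernel.

If $P$ is known, its balanced policy is a $(d,0)$-cover. Lem. 4.2 then gives, for $B\ge2H$,
$$T=O\!\left(H^2SA\,R/\epsilon+H^8S^3A^3\iota/\epsilon^2\right).$$
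If $P$ is unknown, the uniform policy is still an $(A^H,0)$-cover. It gives the same dependence on $R$ and $\epsilon$, with a prefactor exponential in $H$.

## 5 LEARNING IN AN UNKNOWN MODEL

To find a good cover, we cancel the current reward estimate and offer a bonus on rarely visited triples. The bonus follows R-max (Brafman and Tennenholtz, 2002). Policy covers and truncated empirical models are standard in reward-free and low-switching RL (Jin et al., 2020b; Qiao et al., 2022).

> **Subroutine** $\mathrm{Explore}(\hat r,L)$, with parameters $K$ and $\iota$.
> 1. For $t=1,\dots,L$, let $U_t$ be the set of triples visited fewer than $K$ times so far in this call. Post $p^t=H\mathbf 1-\hat r+\frac B2\mathbf 1_{U_t}$.
> 2. For each $x\notin U_{L+1}$, estimate $\hat P(\cdot|x)$ from its first $K$ visits.
> 3. Keep a transition $(x,s')$ if $x\notin U_{L+1}$ and $\hat P(s'|x)\ge12H^2\iota/K$. Set all other transition probabilities to zero, and return the balanced policy of this kernel.

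**Lemma 5.1.** *Let $K\ge\iota\ge1$, $B\ge4H$, $\hat r\in[-H,H]^d$ and $\|r-\hat r\|_P\le\epsilon'$. Let $\sigma\ge\max\{\epsilon',2BdK\}$. Run $\mathrm{Explore}(\hat r,\lceil2\sigma/\epsilon'\rceil)$ on an interval $\mathcal I$, and suppose $\max_{\pi'}\mathrm{Reg}_{\mathcal I}(\pi')\le\sigma$. With probability at least $1-(2dS+1)e^{-\iota}$, we have $\min_{\pi'}\mathrm{Reg}_{\mathcal I}(\pi')\ge-4\sigma$, and the output is a $(4d,\tau)$-cover with*
$$\tau=4H\epsilon'/B+24SH^4\iota/K.$$

A better reward estimate thus gives a better cover, which in turn gives a better estimate. Set
$$\Gamma=\frac{B}{64H^2},\quad J=\left\lceil\frac{\ln(H/\epsilon)}{\ln\Gamma}\right\rceil,\quad D=400H^2SA,\quad \iota=\ln\frac{4JdS}{\delta},$$
$$K=\left\lceil\frac{384SH^5\iota}{\epsilon}\right\rceil,\qquad R_0=\frac{5000(A+B)H^6S^2A\iota}{\epsilon}.$$

> **Algorithm 1.** Let $\hat r_0=0$, $\epsilon_j=\epsilon\Gamma^{J-j}$ and $\sigma_j=D^j(R+R_0)$. For $j=1,\dots,J$:
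> 1. $\pi_j\gets\mathrm{Explore}(\hat r_{j-1},\lceil2\sigma_{j-1}/\epsilon_{j-1}\rceil)$.
> 2. $\hat r_j\gets\mathrm{Steer}(\pi_j,\lceil192\,dH\sigma_{j-1}/\epsilon_j\rceil)$.
>
> Return $\hat r_J$.

**Theorem 5.2.** *Let $\epsilon,\delta\in(0,1)$ and $B\ge128H^2$. Under Assump. 1, Alg. 1 $\epsilon$-learns with probability at least $1-\delta$, using at most*
$$D^J(R+R_0)/\epsilon$$
*episodes. If the agent's regret is at most $R$ on every interval, then setting $\sigma_j=R+R_0$ for all $j$ gives the same guarantee with $D(R+R_0)/\epsilon$ episodes.*

For example, $B=64H^3/\epsilon$ gives $J=1$, and hence polynomially many episodes. The computation per episode is polynomial for every $B$.

**Proof Sketch.** We maintain that after phase $j$ the error is at most $\epsilon_j$ and the credit is at most $\sigma_j$. The bonus outweighs the uncancelled reward on any set reachable with probability above order $\epsilon_{j-1}/B$. Steering towards the resulting cover therefore divides the error by $\Gamma$. This takes about $dH\sigma_{j-1}/\epsilon_j$ episodes, during which credit grows at average rate $O(\epsilon_j)$. Each phase thus multiplies the credit by $O(dH)$. The full proof is in Appx. C.

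## 6 THE PRICE OF BOUNDED PAYMENTS

We now show that no mediator can prevent this repeated multiplication of credit.

**Theorem 6.1.** *Let $q,J\ge1$ be integers, let $\kappa$ be a power of two, and put $M=\kappa/(32H^3)$. Suppose $M\ge2$, $R\ge2$, $B\ge1$, and*
$$S\ge\kappa^q+1,\qquad H\ge1+J(q\log_2\kappa+2),\qquad 2\epsilon\,(8MHB)^{J-1}\le1 .$$
*Then*
$$T^\star>\frac{R\,M^{qJ}}{8\epsilon}.$$
*This holds even if the mediator also observes the agent's policy and its exact density.*

**Proof Sketch.** The MDP is a chain of $J$ binary trees. Only one secret leaf of each tree leads onward, and only with small probability. The secret path is costly, but the agent conceals its next segment by acting as if all candidates were equally good.

The mediator can rarely direct the agent onto the secret segment, so this pretense costs little. Meanwhile, the agent gains credit against every policy that takes that segment. Those are the only policies against which the next stage of concealment incurs substantial regret, so the next stage can be $M$ times more expensive. The full proof is in Appx. D.

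Together, the two theorems determine the exponent.

**Corollary 6.2.** *Fix $\alpha>0$ and let $\epsilon\to0$, with $S=\lceil\epsilon^{-\alpha}\rceil$, $A=\epsilon^{-o(1)}$ and $\ln^2(1/\epsilon)\le H\le\epsilon^{-o(1)}$.*

1. *Let $B=\epsilon^{-\beta}$, where $\beta>0$ is fixed and $1/\beta$ is not an integer. If $R=C\sqrt T$ with $C\ge\sqrt{BS}$, then*
$$T^\star=C^2\,S^{2\lceil1/\beta\rceil}\,\epsilon^{-2+o(1)}.$$
2. *If $1\le B\le\epsilon^{-o(1)}$, then $T^\star$ is superpolynomial in $SAH/\epsilon$, even for $R=2$.*

**Remark 6.3.** The hardness needs three ingredients together: unknown transitions, small payments, and a guarantee on external regret only. Removing any one of them gives a polynomial bound, by Sec. 4 and Thm. 5.2.

**Remark 6.4.** The agent in Thm. 6.1 reads the posted payment before acting. Widmer et al. (2025) allow this, while Zhang et al. (2025) do not. Our upper bounds hold under both conventions. So does the lower bound for deterministic mediators, whose payments can be computed from the history.

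## 7 CONCLUSION

We studied how long it takes to learn the reward of an arbitrary no-regret agent in an unknown MDP by payments alone. A transition-free steering reward gives an algorithm with the optimal exponent. Up to lower-order factors, each additional factor $B$ of accuracy multiplies the agent's usable credit by $S$. Our bounds leave open the exact dependence on $A$ and $H$, and the best upper bound when $B<128H^2$.

## A SUMMARY OF MAIN RESULTS

The upper bounds below omit terms independent of $R$.

| Transitions | Regret | Payment cap | Episodes | Where |
|---|---|---|---|---|
| Known | External | $2H$ | $O(H^2SA)\,R/\epsilon$ | Sec. 4 |
| Unknown | Adaptive | $128H^2$ | $O(H^2SA)\,R/\epsilon$ | Thm. 5.2 |
| Unknown | External | $B\ge128H^2$ | $O(H^2SA)^J R/\epsilon$ | Thm. 5.2 |
| Unknown | External | $\epsilon^{-\beta}$, as in Cor. 6.2 | at least $S^{\lceil1/\beta\rceil-o(1)}R/\epsilon$ | Thm. 6.1 |

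## B PROOF OF LEMMA 4.2

Write $W=W^\pi$, and define
$$g^t=(I-W)^\top(Q^\pi-Q_t),\qquad \bar g=\frac1L\sum_tg^t.$$
These vectors lie in $[-2H,2H]^d$ and have $\pi$-average zero at every $(h,s)$. By Eq. (1), for every $\pi'$,
$$\mathrm{Reg}_{\mathcal I}(\pi')=L\langle\bar g,\mu^{\pi'}\rangle-\sum_t\langle g^t,\mu^t\rangle,\qquad \langle r-\hat r,\mu^{\pi'}\rangle=\langle r,\mu^\pi\rangle+\langle\bar g,\mu^{\pi'}\rangle. \tag{3}$$

**Step 1: the agent gains little over the target.** Let $z^t=(I-W)e^t$. Each of the $H$ visited states contributes at most $2$ to $\|z^t\|_2^2$. Clipping is the projection onto a box containing $Q^\pi$, so, as in Zinkevich (2003),
$$\|Q_{t+1}-Q^\pi\|_2^2\le\|Q_t-Q^\pi\|_2^2-2\eta\langle Q^\pi-Q_t,z^t\rangle+2\eta^2H .$$
Since $\langle Q^\pi-Q_t,z^t\rangle=\langle g^t,e^t\rangle$, summing gives
$$\sum_t\langle g^t,e^t\rangle\le\frac{dH^2}{2\eta}+\eta HL=H^2\sqrt{2SAL}.$$
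The variable $\langle g^t,e^t\rangle$ lies in $[-2H^2,2H^2]$ and has conditional mean $\langle g^t,\mu^t\rangle$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\iota}$,
$$\sum_t\langle g^t,\mu^t\rangle\le H^2\sqrt{2SAL}+2H^2\sqrt{2L\iota}\le\xi. \tag{4}$$
On this event, Eq. (3) and the regret bound give $\langle\bar g,\mu^{\pi'}\rangle\le\zeta:=(\sigma+\xi)/L$ for all $\pi'$.

**Step 2: a two-sided bound under the target.** Fix $h$. Let $\pi'$ maximize $\bar g$ at step $h$ and follow $\pi$ at every other step. The other steps contribute zero to $\langle\bar g,\mu^{\pi'}\rangle$. Writing $\mu^\pi(h,s)=\sum_a\mu^\pi(h,s,a)$, we obtain
$$\sum_s\mu^\pi(h,s)\max_a\bar g(h,s,a)\le\zeta .$$
A mean-zero variable has mean absolute value at most twice its maximum. Applying this at each $(h,s)$ and summing over $h$ gives $\langle|\bar g|,\mu^\pi\rangle\le2H\zeta$.

**Step 3: all policies.** By the cover property, every $\pi'$ satisfies
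$$|\langle\bar g,\mu^{\pi'}\rangle|\le\Lambda\langle|\bar g|,\mu^\pi\rangle+2H\tau\le\nu.$$
The second identity in Eq. (3) gives $\|r-\hat r\|_P\le2\nu$. The first identity and Eq. (4) give $\mathrm{Reg}_{\mathcal I}(\pi')\ge-\nu L-\xi$. ∎

## C PROOFS OF RESULTS IN SECTION 5

### C.1 Proof of Lemma 5.1

Let $L=\lceil2\sigma/\epsilon'\rceil$ and $U=U_{L+1}$. Then $2\sigma\le\epsilon'L\le3\sigma$. The payments lie in $[0,2H+B/2]\subseteq[0,B]$.

**Step 1: the set $U$ is hard to reach.** Put $Y_t=\langle\mathbf 1_{U_t},e^t\rangle/H\in[0,1]$. Each triple earns the bonus at most $K$ times, so $H\sum_tY_t\le dK$. Let $\mathbb E_t$ condition on the past and on the policy chosen in episode $t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_tY_t-Y_t)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\sum_t\langle\mathbf 1_{U_t},\mu^t\rangle\le2dK+2H\iota\le4dK.$$
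Since $U\subseteq U_t$ for all $t$, every $\pi'$ then satisfies
$$\mathrm{Reg}_{\mathcal I}(\pi')\ge-\epsilon'L+\tfrac{BL}2\langle\mathbf 1_U,\mu^{\pi'}\rangle-2BdK.$$
The right side is at least $-4\sigma$, which proves the regret claim. The left side is at most $\sigma$, so
$$\langle\mathbf 1_U,\mu^{\pi'}\rangle\le\frac{2(2\sigma+\epsilon'L)}{BL}\le\frac{4\epsilon'}B. \tag{5}$$

**Step 2: kept transitions are multiplicatively accurate.** We may draw in advance an independent sequence of successors for each $x$, and use one at each visit. Let $\theta=12H^2\iota/K$. Apply Bernstein's inequality to the first $K$ successors, and take a union bound. With probability at least $1-2dSe^{-\iota}$, every estimated entry satisfies
$$|\hat P-P|\le\sqrt{\frac{2P\iota}K}+\frac\iota K\le\frac{P}{4H}+\frac{3H\iota}K=\frac{P+\theta}{4H}.$$
If $\hat P<\theta$, this gives $P\le2\theta$. If $\hat P\ge\theta$, it shows that $P$ and $\hat P$ are within a factor $\frac{4H+1}{4H-1}\le1+\frac2{3H}$.

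Let $\tilde\mu^{\pi'}$ and $\hat\mu^{\pi'}$ be the densities under $P$ and $\hat P$, respectively, restricted to the kept transitions. Comparing path probabilities shows that they agree coordinatewise within a factor $e^{2/3}<2$.

**Step 3: the cover.** Let $\pi$ be the returned balanced policy. Coordinatewise,
$$\tilde\mu^{\pi'}\le2\hat\mu^{\pi'}\le2d\,\hat\mu^\pi\le4d\,\tilde\mu^\pi\le4d\,\mu^\pi .$$
A trajectory uses a removed transition only if it visits $U$ or takes a transition of probability at most $2\theta$. By Eq. (5), this has probability at most $4\epsilon'/B+2\theta SH$. Summing over steps,
$$\|(\mu^{\pi'}-4d\mu^\pi)_+\|_1\le\|\mu^{\pi'}-\tilde\mu^{\pi'}\|_1\le H(4\epsilon'/B+2\theta SH)=\tau.\qquad∎$$

### C.2 Proof of Theorem 5.2

We show by induction that after phase $j$, the error $\|r-\hat r_j\|_P$ is at most $\epsilon_j$ and the credit is at most $\sigma_j$. For $j=0$, we have $\|r\|_P\le H\le\epsilon_0$ and $R\le\sigma_0$. Consider phase $j$, and write $\sigma=\sigma_{j-1}$.

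**Exploration.** By Eq. (2), the regret during this call is at most $\sigma$. Moreover,
$$\epsilon_{j-1}\le\Gamma H\le B\le R_0\le\sigma,\qquad 2BdK\le770BH^6S^2A\iota/\epsilon\le\sigma.$$
So Lem. 5.1 applies. Afterwards the credit is at most $5\sigma$, and $\pi_j$ is a $(4d,\tau)$-cover with
$$\tau\le\frac{4H\Gamma\epsilon_j}B+\frac{\epsilon}{16H}\le\frac{\epsilon_j}{8H}.$$

**Steering.** By Eq. (2), the regret during this call is at most $5\sigma$. Its length $L$ satisfies $192dH\sigma\le\epsilon_jL\le193dH\sigma$. Hence, in Lem. 4.2,
$$\xi^2\le4825H^6S^2A^2\iota\,\sigma/\epsilon\le R_0\sigma\le\sigma^2,\qquad \nu\le\frac{48dH\sigma}{L}+\frac{\epsilon_j}4\le\frac{\epsilon_j}2.$$
It follows that $\|r-\hat r_j\|_P\le\epsilon_j$. The credit becomes at most $5\sigma+\sigma+97dH\sigma\le D\sigma$, which completes the induction.

**Totals.** Conditionally on the earlier phases, each phase fails with probability at most $(2dS+2)e^{-\iota}\le\delta/J$. Phase $j$ has length at most
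$$3\sigma_{j-1}/\epsilon_{j-1}+193dH\sigma_{j-1}/\epsilon_j\le D\sigma_{j-1}/(2\epsilon_j).$$
Since $\Gamma\ge2$, we have $\sum_{j=1}^J1/\epsilon_j\le2/\epsilon$. The total length is therefore at most $D\sigma_{J-1}/\epsilon=D^J(R+R_0)/\epsilon$.

If regret is at most $R$ on every interval, both lemmas apply directly with $\sigma=R+R_0$, without tracking the credit. The same calculation gives the second claim. ∎

## D PROOFS OF RESULTS IN SECTION 6

### D.1 Proof of Theorem 6.1

Put $n=qJ$, $\lambda=1/(8M)$ and $\gamma=\lambda/(HB)$. Draw a secret $\omega\in[\kappa]^n$ uniformly.

**The MDP.** We describe two actions, and any further actions copy the first. There is an absorbing sink, and there are $J$ blocks placed in consecutive steps.

- From the initial state, every action leads to the root of block 1 with probability $2\epsilon\gamma^{1-J}\le1$, and otherwise to the sink.
- Each block is a deterministic complete binary tree with $\kappa^q$ leaves. A path to a leaf spells $q$ digits in $[\kappa]$, using $\log_2\kappa$ steps per digit.
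- From a leaf, every action leads to that leaf's own *gate* with probability $\gamma$, and otherwise to the sink.
- At a gate, the two actions are *quit* and *enter*. The secret leaf of block $j$ is $(\omega_{(j-1)q+1},\dots,\omega_{jq})$. For $j<J$, entering its gate leads to the root of block $j+1$. All other gate actions lead to the sink.

The hypotheses on $S$ and $H$ ensure that this fits.

Let $u_k$ and $c_k$ be the nodes of the secret path at which digit $k$ starts and ends. We call the nodes $c_k$ *checkpoints*. The reward is $0$ at checkpoints and $1$ everywhere else. Note that $u_k$ depends only on $\omega_{<k}$.

A deterministic policy *passes* a node if it visits that node with positive probability. Write $\pi[v]=1$ if $\pi$ passes $v$, and $\pi[v]=0$ otherwise. If digit $k$ belongs to block $j$, a passed tree node of that block is visited with probability $\rho_k=2\epsilon\gamma^{j-J}$. We have $\pi[c_k]\le\pi[u_k]$, and $\pi[u_k]\le\pi[c_{k-1}]$ for $k\ge2$. The value of $\pi$ in episode $t$ is
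$$V_t(\pi)=H-\sum_{k=1}^n\rho_k\pi[c_k]+\langle p^t,\mu^\pi\rangle .$$

**The agent.** The agent runs stages $k=1,\dots,n$ of lengths $L_k=\lceil RM^k/(4\rho_k)\rceil$. Since $RM^k\ge4$ and $\rho_k\le1$,
$$RM^k/4\le\rho_kL_k\le RM^k/2. \tag{6}$$
Let $\Pi_k$ be the set of deterministic policies that quit at the gate of every leaf below $u_k$ in its tree. In stage $k$, the agent selects $\pi^t\in\Pi_k$ maximizing
$$\tilde V_t(\pi)=H-\sum_{i<k}\rho_i\pi[c_i]-\lambda\rho_k\pi[u_k]+\langle p^t,\mu^\pi\rangle,$$
with ties broken in a fixed order. The trajectory law of a policy in $\Pi_k$ depends only on $\omega_{<k}$. Hence this selection rule also depends only on $\omega_{<k}$.

Define
$$Z_t=\rho_k\big(q\,\pi^t[c_k]-\lambda\,\pi^t[u_k]\big).$$
If playing $\pi^t$ would make the sum of $Z$ over the current stage exceed $R/(2n)$, the agent *aborts* before playing it. After an abort, or after stage $n$, it maximizes $V_t$ in every episode.

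**Step 1: the regret is at most $R$, for every payment sequence.** Episodes in which the agent maximizes $V_t$ add no positive regret. It also suffices to consider deterministic comparators $\pi$. Fix an episode of stage $k$ before any abort.

The policy $\pi^t$ cannot reach a later block. It therefore passes at most $q$ of the checkpoints $c_k,\dots,c_n$, and none unless it passes $c_k$. Thus
$$V_t(\pi^t)\ge\tilde V_t(\pi^t)-Z_t.$$

Obtain $\pi'\in\Pi_k$ from $\pi$ by quitting at the forbidden gates. Their trajectories can be coupled to agree unless such a gate is reached, which has probability $\gamma\rho_k\pi[u_k]$. Their expected payments therefore differ by at most $HB\gamma\rho_k\pi[u_k]=\lambda\rho_k\pi[u_k]$. Consequently,
$$V_t(\pi)\le\tilde V_t(\pi')+\rho_k\big(2\lambda\pi[u_k]-\pi[c_k]\big).$$
Since $\tilde V_t(\pi')\le\tilde V_t(\pi^t)$,
$$V_t(\pi)-V_t(\pi^t)\le Z_t+\rho_k\big(2\lambda\pi[u_k]-\pi[c_k]\big). \tag{7}$$

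By the abort rule, the terms $Z_t$ sum to at most $R/2$ over any prefix of episodes. For the remaining term, suppose $\pi$ passes exactly the checkpoints $c_1,\dots,c_m$. That term is

- at most $-\rho_k/2$ in stages $k\le m$;
- at most $2\lambda\rho_{m+1}$ in stage $m+1$, if that stage exists;
- zero in all later stages.

By Eq. (6), any prefix of stage $m+1$ contributes at most $RM^m/8$. If $m\ge1$, stage $m$ has already contributed at most $-RM^m/8$, which cancels this. If $m=0$, the contribution is at most $R/8$. Summing Eq. (7) over any prefix therefore gives at most $R$, so Assump. 1 holds surely.

**Step 2: aborts are unlikely.** Fix any mediator, possibly randomized, that uses $T\le RM^n/(8\epsilon)$ episodes. Since $\rho_n=2\epsilon$, we have $T\le L_n$, so the interaction ends no later than the end of stage $n$.

Consider the *ideal* interaction, in which the agent never aborts. It can be coupled with the real one to agree until the abort condition first holds. Given $\omega_{<k}$, its transcript through stage $k$, including policies and densities, is independent of $\omega_k$.

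Condition on $\omega_{<k}$ and this transcript. List the episodes of stage $k$ in which $\pi^t$ passes $u_k$. Let $i_1,i_2,\dots$ be the digits that these policies spell from $u_k$. Such a policy passes $c_k$ exactly when its digit equals $\omega_k$.

Put $N_0=R/(2n\lambda\rho_k)$. The abort condition in stage $k$ requires, for some $N\le L_k$,
$$\#\{l\le N:i_l=\omega_k\}>\frac\lambda q(N+N_0).$$
This implies
$$F:=\sum_{l:\,i_l=\omega_k}\frac1{l+N_0}>\frac\lambda q .$$
By Eq. (6), $L_k/N_0\le nM^{k-1}/8$. Therefore
$$\ln(1+L_k/N_0)\le n\ln(2M)\le n\log_2\kappa\le H.$$
Since $\omega_k$ is conditionally uniform, $\mathbb EF\le\ln(1+L_k/N_0)/\kappa\le H/\kappa$. By Markov's inequality and a union bound over stages, an abort occurs with probability at most
$$\frac{nqH}{\lambda\kappa}\le\frac{8MH^3}{\kappa}=\frac14 .$$

**Step 3: the last digit is not learned.** In the ideal interaction, the output $\hat r$ is independent of $\omega_n$ given $\omega_{<n}$. The transitions do not depend on $\omega_n$.

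Let $r$ and $r'$ be the rewards for two different values of $\omega_n$. Policies through their respective last checkpoints give $\langle r-r',\mu\rangle=-\rho_n$ and $+\rho_n$. Thus $\|r-r'\|_P\ge4\epsilon$, and $\hat r$ is $\epsilon$-accurate for at most one value of $\omega_n$.

The real success probability, averaged over $\omega$, is therefore at most $1/4+1/\kappa<2/3$. Some fixed $\omega$ defeats the mediator. ∎

### D.2 Proof of Corollary 6.2

Choose
$$\log_2\kappa=\left\lceil\sqrt{\log_2S\cdot\log_2(32H^3)}\right\rceil,\qquad q=\lfloor\log_\kappa(S-1)\rfloor.$$
Since $\log H=o(\log S)$, we have $\kappa=S^{o(1)}$, $M=\kappa^{1-o(1)}$ and $M^q=S^{1-o(1)}$. For every fixed $J$, the condition on $H$ in Thm. 6.1 holds for small $\epsilon$, because $H\ge\ln^2(1/\epsilon)$.

**Part 1.** Let $J=\lceil1/\beta\rceil$. Then $(J-1)\beta<1$ and $8MHB=\epsilon^{-\beta-o(1)}$, so Thm. 6.1 applies for small $\epsilon$. Any successful horizon satisfies
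$$T>C\sqrt T\,S^{J-o(1)}/(8\epsilon),$$
which gives the lower bound.

For the upper bound, $\ln(H/\epsilon)/\ln\Gamma\to1/\beta$. As $1/\beta$ is not an integer, Alg. 1 uses the same $J$ for small $\epsilon$. By Thm. 5.2 with $\delta=1/3$, it suffices that $T\ge D^J(C\sqrt T+R_0)/\epsilon$. This holds when
$$T\ge4C^2D^{2J}/\epsilon^2+2D^JR_0/\epsilon .$$
Here $D=S^{1+o(1)}$ and $R_0\le BS^2\epsilon^{-1-o(1)}\le C^2S\epsilon^{-1-o(1)}$. Both terms are therefore at most $C^2S^{2J}\epsilon^{-2-o(1)}$.

**Part 2.** Now $8MHB=\epsilon^{-o(1)}$, so Thm. 6.1 applies with every fixed $J$ once $\epsilon$ is small. Hence $T^\star\ge S^{J-o(1)}$ for every $J$, while $SAH/\epsilon=S^{O(1)}$. ∎
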